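\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp regularity and entropy conditions for empirical processes of iterated maps that contract on average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary Markov chains with a spectral gap on a weighted H\"older space, such as iterated Lipschitz maps that contract on average under Peign\'e's assumptions. The empirical central limit theorem is known when the distribution function has modulus of continuity $w(\delta)=O(|\log\delta|^{-\gamma})$ with $\gamma>1$. We prove it, for Lipschitz observables in any dimension, as soon as
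\[
\int_0^{1/3} w(\delta)\sqrt{\frac{\log|\log\delta|}{|\log\delta|}}\,\frac{d\delta}{\delta}<\infty,
\]
hence for all $\gamma>1/2$. Conversely, for every nondecreasing $w\ge|\log\delta|^{-1}$ with divergent integral, the theorem fails for a pair of smooth contractions of the plane whose stationary distribution function has modulus $O(w)$. For processes indexed by bounded classes of functions, we replace the known polynomial bounds on the number of Lipschitz brackets by an entropy integral, and we show that this integral condition cannot be weakened either.
\end{abstract}

\section{Introduction}

Tests of Kolmogorov--Smirnov type for a Markov chain or a dynamical system rest on a central limit theorem (CLT) for the empirical process. For chains generated by iterated maps, the transition operator acts well on H\"older functions, but the empirical process is made of indicators, and the chain need not be strongly mixing. Dehling, Durieu and Voln\'y \cite{DDV} overcame this difficulty by chaining with Lipschitz approximations of the indicators. Their method was developed in \cite{DD,DDTa,DDTb}, and Durieu \cite{Dur} applied it to maps that contract on average.

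These results come with two restrictions. The modulus of continuity of the distribution function must be $O(|\log\delta|^{-\gamma})$ for some $\gamma>1$, and an indexing class of functions must have polynomial bracketing numbers. The first restriction looks natural, since it bounds the covariances of indicators at lag $k$ by $Ck^{-\gamma}$, which is summable exactly when $\gamma>1$. In this paper we replace each restriction by an integral test and show that both tests are best possible. In particular, the critical exponent is $1/2$.

Here is the reason. Let $B_m$ be the $e^{-m}$-neighbourhood of the boundary of a quadrant, and suppose that it has measure $O(m^{-\gamma})$ with $\gamma<1$. Visits to $B_m$ decorrelate after about $m$ steps, and the covariance bound allows the chain to spend all that time in $B_m$. But a visit to $B_m$ is also a visit to the larger sets $B_{m'}$, $m'<m$, for which decorrelation is faster. An induction on scales shows that the number of visits to $B_m$ in $m$ steps has an exponential tail on the scale $m^{1-\gamma}$. This is small compared with $\sqrt m$ when $\gamma>1/2$.

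Sections \ref{s2} and \ref{s3} present the model and its spectral gap. Section \ref{s4} recalls what is known about its empirical process. The results are stated in Section \ref{s5} and proved in Sections \ref{s6} and \ref{s7}.

\section{Iterated Lipschitz maps}\label{s2}

Let $\X$ be a metric space whose closed balls are compact, and fix $x_0\in\X$. We are given finitely or countably many Lipschitz maps $T_i:\X\to\X$, together with Lipschitz functions $p_i:\X\to[0,1]$ whose sum is $1$. From $x$, the chain jumps to $T_ix$ with probability $p_i(x)$. Its transition operator is therefore
\[
Pf(x)=\sum_i p_i(x)f(T_ix).
\]
The system \emph{contracts on average} if, for some $\rho<1$ and all $x,y,z\in\X$,
\begin{equation}\label{ca}
\sum_i p_i(z)\dist(T_ix,T_iy)\le\rho\dist(x,y).
\end{equation}
One also asks that
\begin{equation}\label{tech}
\sup_{x,y}\sum_i\frac{\dist(T_iy,x_0)}{1+\dist(y,x_0)}\,p_i(x)<\infty,
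\qquad
\sup_{x}\sum_i\frac{\dist(T_ix,x_0)}{1+\dist(x,x_0)}\Lip(p_i)<\infty,
\end{equation}
where $\Lip$ denotes the Lipschitz constant. For a finite family, \eqref{tech} is automatic.

The \emph{Cantor chain} will serve for counterexamples. Its state space is the middle-third Cantor set $K$, and it applies $x\mapsto x/3$ or $x\mapsto(x+2)/3$ with probability $1/2$ each.

\section{H\"older spaces with weights}\label{s3}

For $\alpha\in(0,1]$ and $\beta\ge0$, put $V(x)=1+\dist(x,x_0)^\beta$ and
\[
|h|_V=\sup_x\frac{|h(x)|}{V(x)},\qquad
\|h\|=|h|_V+\sup_{x\ne y}\frac{|h(x)-h(y)|}{\dist(x,y)^\alpha V(x)}.
\]
The functions with $\|h\|<\infty$ form a Banach space $\HH_{\alpha,\beta}$. If $\phi$ is bounded and Lipschitz, then
\begin{equation}\label{leib}
\|\phi h\|\le\|\phi\|_\infty\|h\|+2(\|\phi\|_\infty+\Lip\phi)\,|h|_V .
\end{equation}
The only property of the transition operator that we use is the following.

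\medskip\noindent
\textbf{Condition (G).} For some $\alpha$ and $\beta$, the function $PV/V$ is bounded, $P$ has an invariant probability $\nu$ with $\nu(V)<\infty$, and there are $C>0$ and $\theta\in(0,1)$ such that
\[
\|P^nh-\nu(h)\|\le C\theta^n\|h\|\qquad(h\in\HH_{\alpha,\beta},\ n\ge1).
\]

\begin{theorem}[Peign\'e \cite{Pei}; see {\cite[Theorem 1]{Dur}}]
If \eqref{ca} and \eqref{tech} hold and the $p_i$ are positive, then (G) holds for $0<\alpha<\beta<1/2$.
\end{theorem}

The bound on $PV/V$ comes from \eqref{tech} and Jensen's inequality. Peign\'e's theorem also allows the $p_i$ to vanish, under the accessibility condition (5) of \cite{Dur}. Thus (G) covers all the chains considered in \cite{Dur}.

\section{Empirical processes}\label{s4}

From now on $(X_k)_{k\ge0}$ is the Markov chain with transition operator $P$ and initial law $\nu$. For bounded measurable $f$ and $s\in[0,1]$, write
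\[
S_n(f)=\sum_{k=0}^{n-1}f(X_k),\qquad \bar S_n(f)=S_n(f)-n\nu(f),\qquad
U_n(f,s)=\frac{\bar S_{\lfloor ns\rfloor}(f)}{\sqrt n},
\]
and $U_n(f)=U_n(f,1)$. We say that a class $\F$ \emph{satisfies the empirical CLT} if the series
\begin{equation}\label{cov}
\begin{split}
\Gamma(f,g)={}&\cov(f(X_0),g(X_0))\\
&+\sum_{k\ge1}\big[\cov(f(X_0),g(X_k))+\cov(f(X_k),g(X_0))\big]
\end{split}
\end{equation}
converges for all $f,g\in\F$, and $(U_n(f,s))$ converges in distribution in $\ell^\infty(\F\times[0,1])$ to a tight centered Gaussian process with covariance $\min(s,s')\Gamma(f,g)$. Convergence in distribution is meant as in \cite{VW}. Taking $s=1$ gives the usual, non-sequential, statement.

We measure the size of $\F$ by the $L^1$ version of the bracketing numbers of \cite{DDTa}. Let $N(\eps,A,\F)$ be the least number of pairs $(l,u)$ of bounded functions with
\[
\nu(u-l)\le\eps,\qquad \Lip l\le A,\qquad \Lip u\le A,
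\]
such that each $f\in\F$ satisfies $l\le f\le u$ for one of the pairs. For a distribution function $F$ on $\R^d$, let $w_F(\delta)=\sup\{|F(t)-F(t')|:|t-t'|_\infty\le\delta\}$.

For constant probabilities $p_i$, an empirical CLT was obtained by Wu and Shao \cite{WS}. For the model of Section \ref{s2}, the best results we know of are those of \cite{Dur} and their sequential versions in \cite{DDTb}. They require $O(\eps^{-c})$ brackets of size $\eps$ in $L^r(\nu)$, for some $r>1$, with norms at most $\exp(C\eps^{-1/\gamma})$, for some $\gamma>1$. For quadrants, they require $w_F(\delta)=O(|\log\delta|^{-\gamma})$ with $\gamma>1$. The same condition on $w_F$ arises for linear processes in \cite{Ded,DMR}. There it gives dependence coefficients of order $k^{-\gamma}$, and intermittent maps show that $\gamma>1$ is optimal for a theorem stated in terms of these coefficients.

In the different setting of finitary factors of independent sequences, the tail of the coding radius plays a role similar to that of $w_F(e^{-m})$. See \cite{BKP} for central limit theorems for individual observables in that setting, and \cite{HP} for an isomorphism invariant under a moment of order $1/2$.

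\section{Main results}\label{s5}

We begin with general classes of functions.

\begin{theorem}\label{thclass}
Assume (G), and let $\F$ be a uniformly bounded class of measurable functions. Suppose that, for some $\gamma\in(\frac12,1)$, some $C>0$ and some nonincreasing $H:(0,1]\to[1,\infty)$,
\begin{equation}\label{ent}
\log N\big(\eps,\exp(C\eps^{-1/\gamma}),\F\big)\le H(\eps)\qquad(0<\eps<1).
\end{equation}
If
\begin{equation}\label{entint}
\int_0^1\eps^{-\frac1{2\gamma}}\sqrt{H(\eps)}\,d\eps<\infty,
\end{equation}
then $\F$ satisfies the empirical CLT.
\end{theorem}

Condition \eqref{ent} becomes weaker as $\gamma$ decreases, so the hypotheses of \cite[Theorem 2]{Dur} imply ours, with $H$ logarithmic. For $H(\eps)=C\eps^{-a}$, condition \eqref{entint} reads
\[
a+1/\gamma<2 .
\]
Putting formally $\gamma=1$ in \eqref{entint} gives the bracketing condition for independent data \cite{Dud,Oss}. In particular, if the Lipschitz constants of the brackets are polynomial in $1/\eps$, every $a<1$ is allowed, as in the independent case. For example, if $\X=[0,1]^2$ and $\nu$ has a bounded density, the class of all convex sets satisfies the empirical CLT, since $a=1/2$ by \cite{Bro}.

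For quadrants we can go into the critical case $\gamma=1/2$.

\begin{theorem}\label{thdf}
Assume (G). Let $\varphi:\X\to\R^d$ be Lipschitz, let $F$ be the distribution function of $\varphi(X_0)$, and put $F_n(t)=n^{-1}S_n(1_{\{\varphi\le t\}})$.
\begin{enumerate}
\item If $w=w_F$ satisfies
\begin{equation}\label{test}
\int_0^{1/3}w(\delta)\sqrt{\frac{\log|\log\delta|}{|\log\delta|}}\,\frac{d\delta}\delta<\infty,
\end{equation}
then $\{1_{\{\varphi\le t\}}:t\in\R^d\}$ satisfies the empirical CLT.
\item If $w_F(\delta)=O(|\log\delta|^{-\gamma})$ with $0<\gamma<1/2$, then
\[
\E\sup_t|F_n(t)-F(t)|=O\big((n^{-1}\log n)^\gamma\big).
\]
\end{enumerate}
\end{theorem}

The setting of \cite[Theorem 3]{Dur} is $\X=\R^d$ with $\varphi$ the identity. Our last result says that neither integral condition can be weakened, even for two uniformly contracting maps chosen with equal probabilities.

\begin{theorem}\label{thopt}
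\begin{enumerate}
\item Let $\gamma\in(\frac12,1)$, and let $H:(0,1]\to[1,\infty)$ be nonincreasing and violate \eqref{entint}. For the Cantor chain, there is a countable class $\F$ of indicators which satisfies \eqref{ent} for some $C$, and such that $\sup_{f\in\F}|U_n(f)|\to\infty$ in probability.
\item Let $w$ be a nondecreasing function on $(0,\frac13]$ which violates \eqref{test}, with $w(\delta)\ge|\log\delta|^{-1}$. For the Cantor chain, there is a $C^\infty$ function $\varphi:\R\to\R$ such that $w_F=O(w)$ and
\[
\sqrt n\,\sup_t|F_n(t)-F(t)|\longrightarrow\infty\quad\text{in probability.}
\]
For every $d\ge2$, the same conclusion holds with $\varphi$ the identity, for a chain generated by two contracting $C^\infty$ diffeomorphisms of $\R^d$, each chosen with probability $1/2$.
\end{enumerate}
\end{theorem}

The lower bound on $w$ is harmless, because adding $|\log\delta|^{-1}$ to $w$ does not affect \eqref{test}. As an illustration, the hypothesis
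\[
w_F(\delta)=O\big(|\log\delta|^{-1/2}(\log|\log\delta|)^{-b}\big)
\]
guarantees the empirical CLT in the setting of Theorem \ref{thdf} if and only if $b>3/2$. We make no optimality claim for the special case where $\X=\R$ and $\varphi$ is the identity.

\section{Proofs of the limit theorems}\label{s6}

Throughout this section (G) is assumed. The letters $c$ and $C$ denote positive constants that may change from line to line. In the lemmas and in \eqref{max}, they depend only on the chain and on the number $\kappa$ of \eqref{adm}.

\subsection{Decoupling}

The first lemma says that a function with Lipschitz constant $e^m$ behaves as if the chain had a memory of order $m$. Its proof is a variant of the classical method of perturbed operators \cite{HH}.

\begin{lemma}\label{dec}
There is a power of two $D\ge2$ such that, for all integers $m,r\ge1$, all $|\lambda|\le1$, and all $\phi:\X\to[0,1]$ with $\Lip\phi\le2e^m$,
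\[
\E\exp\Big(\frac\lambda D\bar S_{Dmr}(\phi)\Big)\le\big(\E e^{\lambda\bar S_m(\phi)}+\lambda^2\big)^r .
\]
\end{lemma}

\begin{proof}
Let $g=e^{\lambda(\phi-\nu(\phi))}$ and $L=(gP)^m$, so that $Lh(x)=\E_x[e^{\lambda\bar S_m(\phi)}h(X_m)]$. Consider the norm $\|h\|'=e^{-m}\|h\|+|h|_V$. For this norm, $P$ has norm at most $C$ by (G), and multiplication by $g-1$ has norm at most $C|\lambda|$ by \eqref{leib}. Moreover,
\[
L-P^m=\sum_{k<m}(gP)^k(g-1)P^{m-k},\qquad e^{-m}\|h\|\le\|h\|'\le2\|h\|.
\]
Hence, for the original norm, $\|L\|\le C^m$ and $\|L-P^m\|\le|\lambda|C^m$.

Put $A=P^{(D-1)m}L$ and $a=\nu(L1)=\E e^{\lambda\bar S_m(\phi)}\ge1$. Write $h=y+h_0$ and $Ah=y'+h_0'$, where $y,y'$ are constants and $\nu(h_0)=\nu(h_0')=0$. Then
\[
y'=ay+\nu\big((L-P^m)h_0\big),\qquad
h_0'=(P^{(D-1)m}-\nu)\big(y(L-P^m)1+Lh_0\big).
\]
So there is a constant $B\ge1$, independent of $D$, such that
\[
|y'|\le a|y|+|\lambda|B^m\|h_0\|,\qquad
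\|h_0'\|\le B^m\theta^{(D-1)m}\big(|\lambda||y|+\|h_0\|\big).
\]
Choose $D$ with $2B^2\theta^{D-1}\le1$, and set $\Phi(h)=|y|+2|\lambda|B^m\|h_0\|$. The last two inequalities give $\Phi(Ah)\le(a+\lambda^2)\Phi(h)$. Therefore $\nu(A^r1)\le(a+\lambda^2)^r$.

Cut $\bar S_{Dmr}(\phi)$ into $Dr$ consecutive blocks of length $m$, and group the blocks according to their index modulo $D$. The sum $Y$ over any one group satisfies $\E e^{\lambda Y}=\nu(A^r1)$. H\"older's inequality ends the proof.
\end{proof}

\subsection{Induction on scales}

Fix $\kappa\in(0,1)$ and a sequence $(\eps_j)_{j\ge0}$ such that
\begin{equation}\label{adm}
\eps_0=1,\qquad 2^{-\kappa}\eps_j\le\eps_{j+1}\le\eps_j .
\end{equation}
Put $b_j=2^j\eps_j$ and $\sigma_j=2^{j/2}\eps_j$. Note that $b_0=1$ and $b_{j+1}\ge2^{1-\kappa}b_j$. In this subsection, $(v_j)$ is a sequence of functions with
\begin{equation}\label{vj}
1\ge v_0\ge v_1\ge\dots\ge0,\qquad \Lip v_j\le2\exp(2^j),\qquad\nu(v_j)\le\eps_j .
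\end{equation}
The mean of $S_{2^j}(v_j)$ is at most $b_j$. The key point of the paper is that its tail lives on the same scale.

\begin{lemma}\label{key}
There is a constant $M$ such that, for all $j\ge0$,
\[
\E\exp\Big(\frac{S_{2^j}(v_j)}{Mb_j}\Big)\le2 .
\]
\end{lemma}

\begin{proof}
Choose an integer $s$ with $2^{s(1-\kappa)}\ge2D$. Then $D$ divides $2^s$, and $b_{j+s}\ge2Db_j$. Next choose $M\ge1$ with $2^s\cdot3/\sqrt M\le\log2$. The claim holds for $j<s$, because then $S_{2^j}(v_j)\le2^s$. We assume it for $j$ and prove it for $j+s$.

Let $Z=S_{2^j}(v_j)/(Mb_j)$, so that $\E Z\le1/M$ and $\E e^Z\le2$. Since $e^{z/2}-1\le\sqrt z\,e^{z/2}$ for $z\ge0$, the Cauchy--Schwarz inequality gives
\[
\E e^{Z/2}\le1+\sqrt{2/M}.
\]
Apply Lemma \ref{dec} to $v_j$, with $m=2^j$, $r=2^s/D$ and $\lambda=1/(2Mb_j)$. Using $\bar S_m(v_j)\le S_m(v_j)$, we obtain
\[
\E\exp\Big(\frac{S_{2^{j+s}}(v_j)}{2DMb_j}\Big)
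\le e^{r/(2M)}\Big(1+\sqrt{\frac2M}+\frac1{4M^2}\Big)^r\le e^{3r/\sqrt M}\le2 .
\]
As $v_{j+s}\le v_j$ and $b_{j+s}\ge2Db_j$, the claim follows for $j+s$.
\end{proof}

\begin{lemma}\label{mom}
Let $j,H\ge1$ and $n\ge2^jH$ be integers. If $0\le\phi\le v_{j-1}$ and $\Lip\phi\le2\exp(2^j)$, then
\[
\Big\|\max_{k\le n}|\bar S_k(\phi)|\Big\|_{4H}\le C\sigma_j\sqrt{nH}.
\]
\end{lemma}

\begin{proof}
For $k\le D2^j$, the variable $S_k(\phi)$ is at most a sum of $2D$ variables distributed as $S_{2^{j-1}}(v_{j-1})$. By Lemma \ref{key}, $\E\exp(|\bar S_k(\phi)|/(Cb_j))\le2$. Expanding the exponential gives
\[
\E e^{\lambda\bar S_k(\phi)}\le1+C\lambda^2b_j^2\qquad(k\le D2^j,\ |\lambda|\le c/b_j).
\]
Write $n=D2^jr+k$ with $0\le k<D2^j$. The Cauchy--Schwarz inequality, Lemma \ref{dec} with $m=2^j$, and $b_j\ge1$ yield
\[
\E e^{\lambda\bar S_n(\phi)}\le\exp\big(C(r+1)\lambda^2b_j^2\big)\le\exp(Cn\lambda^2\sigma_j^2)\qquad(|\lambda|\le c/b_j).
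\]
The value $\lambda=c\sqrt{H/n}/\sigma_j$ is allowed, since $n\ge2^jH$. It gives $\E e^{\lambda|\bar S_n(\phi)|}\le2e^{CH}$. With $p=4H$, the inequality $x^p\le p^pe^x$ then shows that
\begin{equation}\label{lp}
\|\bar S_n(\phi)\|_p\le C\sigma_j\sqrt{nH}\qquad\text{for all }n\ge n_0:=2^jH .
\end{equation}
This also applies to $\phi=v_{j-1}$. Since $n_0\eps_{j-1}\le2\sigma_j\sqrt{n_0H}$, it follows that
\begin{equation}\label{short}
\Big\|\max_{k\le n_0}|\bar S_k(\phi)|\Big\|_p\le\|S_{n_0}(v_{j-1})\|_p+n_0\eps_{j-1}\le C\sigma_j\sqrt{n_0H}.
\end{equation}

We finish with the usual dyadic decomposition. Choose $I\ge0$ with $n\le2^In_0<2n$. An initial segment of $[0,2^In_0)$ is the union of at most one aligned block of each length $2^in_0$, $0\le i\le I$, and of an initial part of an aligned block of length $n_0$. A maximum over $2^{I-i}$ blocks multiplies the $L^p$ norm by at most $2^{(I-i)/4}$. By \eqref{lp} and \eqref{short}, the norm to be estimated is at most
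\[
C\sum_{i=0}^I2^{(I-i)/4}\sigma_j\sqrt{2^in_0H}\le C\sigma_j\sqrt{nH}.\qedhere
\]
\end{proof}

\subsection{Chaining}

As in \cite{DDV,DDTa}, we chain along Lipschitz brackets. Let $1\le H_1\le H_2\le\cdots$ be integers. We say that $\F$ has \emph{nested brackets} with sizes $(\eps_j)$ and entropies $(H_j)$ if each $f\in\F$ comes with functions
\[
0=l_0^f\le l_1^f\le\dots\le f\le\dots\le u_1^f\le u_0^f=1
\]
such that $l_j^f$ and $u_j^f$ are $\exp(2^j)$-Lipschitz, $\nu(u_j^f-l_j^f)\le\eps_j$, and the list $(l_i^f,u_i^f)_{i\le j}$ takes at most $e^{H_j}$ values as $f$ runs over $\F$.

\begin{proposition}\label{chain}
Suppose that $\F$ has nested brackets whose sizes satisfy \eqref{adm}. For $n\ge2H_1$, let $J$ be the largest integer with $2^JH_J\le n$. Then, for $0\le q<J$,
\begin{equation}\label{max}
\Big\|\sup_{f\in\F,\ s\le1}|U_n(f-l_q^f,s)|\Big\|_{4H_1}\le C\sum_{j=q+1}^{J+1}\sigma_j\sqrt{H_j},
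\end{equation}
where the norm is computed with the outer expectation. If moreover $H_j\ge j$ and $\sum_j\sigma_j\sqrt{H_j}<\infty$, then $\F$ satisfies the empirical CLT.
\end{proposition}

\begin{proof}
For each $f$, the functions $v_j^f=u_j^f-l_j^f$ satisfy \eqref{vj}. Since $0\le f-l_J^f\le v_J^f$,
\[
|U_n(f-l_q^f,s)|\le\sum_{j=q+1}^J|U_n(l_j^f-l_{j-1}^f,s)|+|U_n(v_J^f,s)|+\sqrt n\,\eps_J .
\]
Lemma \ref{mom} applies to $l_j^f-l_{j-1}^f$ at level $j$ with $H=H_j$, and to $v_J^f$ at level $J$. A maximum over $e^{H_j}$ functions multiplies the $L^{4H_j}$ norm by at most $e^{1/4}$. Finally, $n<2^{J+1}H_{J+1}$ gives $\sqrt n\,\eps_J\le2\sigma_{J+1}\sqrt{H_{J+1}}$. This proves \eqref{max}.

We turn to the second assertion. For fixed $q$, the class $\{l_q^f:f\in\F\}$ consists of finitely many bounded Lipschitz functions. Under (G), such a class has exponentially decaying covariances and satisfies the invariance principle, with covariance \eqref{cov} \cite[Proposition 1]{DDTb}. By \eqref{max},
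\[
\lim_{q\to\infty}\limsup_{n\to\infty}\Big\|\sup_{f,s}|U_n(f-l_q^f,s)|\Big\|_2=0 .
\]
It follows that $\cov(U_n(f),U_n(g))$ converges to $\Gamma'(f,g)=\lim_q\Gamma(l_q^f,l_q^g)$. It also follows that the finite-dimensional distributions of $U_n$ converge to Gaussian laws with covariance $\min(s,s')\Gamma'(f,g)$, and that $U_n$ is asymptotically tight \cite[Theorem 1.5.6]{VW}. Hence $U_n$ converges in distribution to a tight Gaussian process \cite[Theorem 1.5.4]{VW}.

It remains to show that the series \eqref{cov} converges to $\Gamma'(f,g)$. The Ces\`aro means of its partial sums are the numbers $\cov(U_n(f),U_n(g))$. So the average of the partial sums of order $n,\dots,2n-1$ tends to $\Gamma'(f,g)$. By the symmetry between $f$ and $g$, it is enough to prove that
\[
\max_{n<n'\le2n}\Big|\sum_{k=n+1}^{n'}\cov(f(X_0),g(X_k))\Big|\longrightarrow0 .
\]
Let $j$ be the largest integer with $\exp(2^j)\le\theta^{-n/2}$, and write $g=l_j^g+\phi$. By (G), the contribution of $l_j^g$ is $O(\theta^{n/2})$. By stationarity, the contribution of $\phi$ is $\E[\bar S_{n'-n}(f)\phi(X_{n'})]$. Apply \eqref{max} to the class $\{f\}$, with $q=0$ and all entropies equal to $j$. This gives $\|\bar S_{n'-n}(f)\|_{4j}=O(\sqrt{nj})$. We have $0\le\phi\le1$, $\nu(\phi)\le\eps_j$ and $\eps_j\ge2^{-j}$. By H\"older's inequality, the contribution of $\phi$ is therefore
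\[
O\big(\sqrt{nj}\,\eps_j^{1-1/(4j)}\big)=O(\sigma_j\sqrt j),
\]
which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thclass}]
After an affine change of the values, we may assume that the functions of $\F$ take values in $[0,1]$. We truncate the brackets to $[0,1]$ as well. Let $C\ge1$ be as in \eqref{ent}, and put $\eps_j=\min(1,(C2^{-j})^\gamma)$. Then \eqref{adm} holds with $\kappa=\gamma$. For each $j$, the class is covered by at most $e^{H(\eps_j)}$ brackets of size $\eps_j$ whose endpoints are $\exp(2^j)$-Lipschitz; when $\eps_j=1$ we use the bracket $(0,1)$.

For each $f$, choose one such bracket at each level. Let $l_j^f$ be the maximum of the lower endpoints up to level $j$, and $u_j^f$ the minimum of the upper endpoints. These are nested brackets with $H_j=\sum_{i=1}^j\lceil H(\eps_i)\rceil\ge j$. Since $\gamma>1/2$,
\[
\sum_j\sigma_j\sqrt{H_j}\le C\sum_j2^{j(\frac12-\gamma)}\sum_{i\le j}\sqrt{H(\eps_i)}\le C\sum_i\eps_i^{1-\frac1{2\gamma}}\sqrt{H(\eps_i)} .
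\]
This is finite by \eqref{entint} and the monotonicity of $H$. Proposition \ref{chain} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thdf}]
Since $w_F$ is subadditive, we may rescale $\varphi$ so that its coordinates $\varphi_1,\dots,\varphi_d$ are $1$-Lipschitz. Their distribution functions have modulus at most $w_F$, hence are continuous. For each coordinate, the quantiles of order $k2^{-j}$, $0<k<2^j$, together with $\pm\infty$, form a grid that is refined as $j$ grows. Given $t\in\R^d$, let $t_{j,i}^-\le t_i<t_{j,i}^+$ be consecutive points of the grid of level $j$ for the $i$-th coordinate. With $\delta_j=\exp(-2^j)$ and $\chi(y)=\min(1,\max(0,y))$, put
\[
l_j^t=\min_{i\le d}\chi\Big(\frac{t_{j,i}^--\varphi_i}{\delta_j}\Big),\qquad
u_j^t=\min_{i\le d}\chi\Big(1+\frac{t_{j,i}^+-\varphi_i}{\delta_j}\Big).
\]
These are nested brackets for $1_{\{\varphi\le t\}}$. Up to level $j$ they are determined by one of $2^{dj}$ cells, so we may take $H_j=dj$. If $u_j^t>l_j^t$, then $t_{j,i}^--\delta_j<\varphi_i<t_{j,i}^++\delta_j$ for some $i$. Thus
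\[
\nu(u_j^t-l_j^t)\le w_j:=\min\big(1,\ d\,2^{-j}+2d\,w_F(\delta_j)\big).
\]
The sequence $\eps_j=\max_{k\le j}2^{-3(j-k)/4}w_k$ dominates $(w_j)$ and satisfies \eqref{adm} with $\kappa=3/4$. Since $\sigma_j\le\sum_{k\le j}2^{-(j-k)/4}2^{k/2}w_k$,
\[
\sum_j\sigma_j\sqrt{H_j}\le C+C\sum_k\sqrt k\,2^{k/2}w_F(\delta_k).
\]
The substitution $\delta=e^{-m}$ turns \eqref{test} into
\begin{equation}\label{test2}
\int_{\log3}^\infty w(e^{-m})\sqrt{\frac{\log m}m}\,dm<\infty .
\end{equation}
As $w_F$ is monotone, the last series converges, and Proposition \ref{chain} gives the first assertion.

Under the hypothesis of the second assertion, $\eps_j\le C2^{-\gamma j}$, and $2^J$ is of order $n/\log n$. Then \eqref{max} with $q=0$ gives
\[
\sqrt n\,\E\sup_t|F_n(t)-F(t)|\le C\sqrt{\log n}\,\Big(\frac n{\log n}\Big)^{\frac12-\gamma}.\qedhere
\]
\end{proof}

\section{Proof of optimality}\label{s7}

In this section $(X_k)$ is the Cantor chain. We identify $x=\sum_{l\ge1}(1+\omega_l)3^{-l}\in K$ with $\omega\in\{-1,1\}^\N$. Then $\nu$ is the uniform measure, and $X_k=(\xi_k,\xi_{k-1},\dots)$, where the $\xi_k$, $k\in\mathbb Z$, are independent fair signs. A function or a set has \emph{order} $m$ if it depends only on $\omega_1,\dots,\omega_m$.

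Put $\|f\|_*=\sup_n\|U_n(f)\|_2$. If $f$ has order $m$, the set $E$ has order $\ell$, and $|f|\le1_E$, then
\begin{equation}\label{star}
\|f\|_*^2\le2\ell\,\nu(E)+4m\,\nu(E)^2 .
\end{equation}
Indeed, the covariance at lag $k$ is bounded in absolute value by $\nu(E)$ for all $k$, and by $2\nu(E)^2$ for $k\ge\ell$, and it vanishes for $k\ge m$.

By the CLT for $m$-dependent sequences, the finite-dimensional distributions of $U_n$ on functions of finite order converge to those of a linear centered Gaussian process $W$, and $\|W(f)\|_2\le\|f\|_*$. Both facts extend to the closure of these functions for $\|\cdot\|_*$.

\subsection{A lower bound}

We build indicators whose pieces at all scales are correlated with the same Gaussian variables, so that the terms of the chaining bound really add up.

Let $\ell_i,r_i,n_i$ $(i\ge1)$ be positive integers, with $(r_i)$ nondecreasing and $n_i\ge2r_i$. Put $q_i=2^{-\ell_i}$. For $a\in\{-1,1\}^\N$, let $E_{i,a}$ be a set obtained by prescribing $\omega_1,\dots,\omega_{\ell_i}$, and let $g_{i,a}$ be a function of finite order. We assume that both depend on $a$ only through $a_1,\dots,a_{r_i}$. Define
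\[
R_{i,s}=\sum_{\ell_i<l\le\ell_i+n_i-s}\omega_l\omega_{l+s},\qquad
Q_{i,a}=\sum_{s=1}^{r_i}a_sR_{i,s},\qquad
h_{i,a}=1_{E_{i,a}}1_{\{Q_{i,a}>0\}} .
\]
Let $\mathcal A$ be the countable set of eventually constant sequences $a$.

\begin{lemma}\label{low}
Suppose that $f_a=\sum_i(h_{i,a}+g_{i,a})$ in $L^2(\nu)$, and that
\begin{equation}\label{lowc}
\sum_iq_i\sqrt{n_i}<\infty,\qquad\sum_iq_i\sqrt{r_in_i}=\infty,
\end{equation}
\begin{equation}\label{lowd}
\sum_i\sqrt{r_i}\Big(\sqrt{\ell_iq_i}+\max_a\|g_{i,a}\|_*\Big)<\infty .
\end{equation}
Then $\sup_{a\in\mathcal A}U_n(f_a)\to\infty$ in probability.
\end{lemma}

\begin{proof}
By \eqref{star}, the series defining $f_a$ converges for $\|\cdot\|_*$, and $\sup_a\|f_a\|_*<\infty$. Put
\[
\tilde h_{i,a}=h_{i,a}-\nu(Q_{i,a}>0)1_{E_{i,a}},\qquad
\tilde g_{i,a}=g_{i,a}+\nu(Q_{i,a}>0)1_{E_{i,a}} .
\]
The variables $G_s=W(\omega_1\omega_{1+s})$, $s\ge1$, are independent and standard normal. We have
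\begin{equation}\label{cg}
\cov(W(\tilde h_{i,a}),G_s)=\sum_{l\ge1}\nu(\tilde h_{i,a}\,\omega_l\omega_{l+s})=q_i\,\nu\big(1_{\{Q_{i,a}>0\}}R_{i,s}\big).
\end{equation}
To see the second equality, note that $1_{\{Q_{i,a}>0\}}-\nu(Q_{i,a}>0)$ is a centered and even function of the coordinates in the window $(\ell_i,\ell_i+n_i]$. So a term vanishes unless both $l$ and $l+s$ lie in this window.

Fix $k$. Define a random sequence $a^*$ by $a_s^*=\operatorname{sign}G_s$ for $s\le r_k$ and $a_s^*=\zeta$ for $s>r_k$, where $\zeta$ is a fair sign independent of $W$. It takes values in a finite set $\mathcal A_k\subset\mathcal A$, and it is independent of $|G_1|,\dots,|G_{r_k}|$. Conditioning on $G_1,\dots,G_{r_k},\zeta$ and using \eqref{cg}, we get
\begin{equation}\label{mean}
\E W(\tilde h_{i,a^*})=\sqrt{\frac2\pi}\;q_i\;\E\,\nu\Big(1_{\{Q_{i,a^*}>0\}}\sum_{s\le r_k}a_s^*R_{i,s}\Big).
\end{equation}

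Let $i\le k$. The terms with $s>r_i$ in \eqref{mean} vanish, because $a_s^*$ is centered and independent of $a_1^*,\dots,a_{r_i}^*$. The remaining $\nu$-integral equals $\frac12\|Q_{i,a^*}\|_1$. For a quadratic form $Q$ in independent signs, Bonami's inequality \cite{Bon} states that $\|Q\|_4\le3\|Q\|_2$, which implies $\|Q\|_1\ge\|Q\|_2/9$. As $\|Q_{i,a}\|_2^2\ge r_in_i/2$, the quantity \eqref{mean} is at least $cq_i\sqrt{r_in_i}$.

Let $i>k$. Write $Q_{i,a^*}=Q'+\zeta Q''$, where $Q'=\sum_{s\le r_k}a_s^*R_{i,s}$. Pointwise,
\[
\big(1_{\{Q'+Q''>0\}}+1_{\{Q'-Q''>0\}}-1\big)Q'\ge0 .
\]
Since $\nu(Q')=0$, averaging over $\zeta$ shows that \eqref{mean} is nonnegative.

Finally, $W(\tilde g_{i,a^*})$ is one of at most $2^{r_i}$ centered Gaussian variables. Hence $\E|W(\tilde g_{i,a^*})|\le C\sqrt{r_i}\max_a\|\tilde g_{i,a}\|_*$, which is summable by \eqref{star} and \eqref{lowd}. Altogether,
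\[
\E\max_{a\in\mathcal A_k}W(f_a)\ge\E W(f_{a^*})\ge c\sum_{i\le k}q_i\sqrt{r_in_i}-C\xrightarrow[k\to\infty]{}\infty .
\]
By the Gaussian Poincar\'e inequality, the variance of this maximum is at most $\sup_a\|f_a\|_*^2$. So, for every $y$,
\[
\limsup_{n\to\infty}\mathbb P\Big(\sup_{a\in\mathcal A}U_n(f_a)\le y\Big)\le\mathbb P\Big(\max_{a\in\mathcal A_k}W(f_a)\le y\Big)\xrightarrow[k\to\infty]{}0 .\qedhere
\]
\end{proof}

\subsection{Classes of sets}

\begin{proof}[Proof of Theorem \ref{thopt}, part 1]
Take $\ell_i=i$, $g_{i,a}=0$, and
\[
E_{i,a}=\{\omega_1=\dots=\omega_{i-1}=1,\ \omega_i=-1\},
\]
\[
n_i=2\lceil2^{i/\gamma}\rceil,\qquad r_i=\big\lfloor\min\big(H(2^{1-i}),\,2^{i(2-1/\gamma)}\big)\big\rfloor .
\]
The sets $E_{i,a}$ are disjoint for distinct $i$, so $f_a=\sum_ih_{i,a}$ is an indicator. Since $0<2-1/\gamma<1$, the first series in \eqref{lowc} and the series \eqref{lowd} converge. Moreover,
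\[
q_i\sqrt{r_in_i}\ge c\min\Big(1,\ 2^{-i(1-\frac1{2\gamma})}\sqrt{H(2^{1-i})}\Big),
\]
which is not summable because \eqref{entint} fails. Thus Lemma \ref{low} applies to $\F=\{f_a:a\in\mathcal A\}$.

Let $2^{-i}\le\eps<2^{1-i}$. The functions $l=\sum_{k\le i}h_{k,a}$ and $u=l+1_{\{\omega_1=\dots=\omega_i=1\}}$ bracket $f_a$, and $\nu(u-l)\le\eps$. They have order $i+n_i$, so their Lipschitz constants on $K$ are at most $3^{i+n_i}\le\exp(C\eps^{-1/\gamma})$. There are at most $2^{r_i}\le e^{H(\eps)}$ such brackets, which proves \eqref{ent}.
\end{proof}

\subsection{Distribution functions}

\begin{proof}[Proof of Theorem \ref{thopt}, part 2]
We must now realize the $f_a$ as indicators of sublevel sets of a single smooth function.

\medskip\noindent\emph{Step 1: choice of scales.}
For $r\ge1$ put $z_r=\min\big(w(\exp(-64^r)),8^{-r}\big)$, so that $64^{-r}\le z_r\le8^{-r}$. Since \eqref{test2} fails and $w$ is monotone, $\sum_r\sqrt r\,8^rz_r=\infty$.

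The sequence $4^rz_r$ tends to $0$. Let $r_1<r_2<\cdots$ be the integers $r$ such that $4^rz_r\ge4^{r'}z_{r'}$ for all $r'\ge r$. The maximum of $4^rz_r$ over $r>r_i$ is attained at $r_{i+1}$. This has two consequences. First, $16^{-(r_i+1)}\le2^{-r_{i+1}}$, so $r_{i+1}\le8r_i$. Second, $8^rz_r\le2^{r-r_{i+1}}8^{r_{i+1}}z_{r_{i+1}}$ for $r_i<r\le r_{i+1}$, so the series still diverges along $(r_i)$.

Put $\ell_i=\lceil\log_2(1/z_{r_i})\rceil$ and $q_i=2^{-\ell_i}$ for $i\ge1$, and $r_0=\ell_0=0$. Then
\[
3r_i\le\ell_i\le6r_i,\qquad\ell_i-\ell_{i-1}\ge2(r_i-r_{i-1}),\qquad\sum_{i\ge1}\sqrt{r_i}\,8^{r_i}q_i=\infty .
\]
Choose disjoint finite sets of indices $I_1,I_2,\dots$ such that $r_i\ge4^k$ on $I_k$ and $\Sigma_k:=\sum_{i\in I_k}\sqrt{r_i}\,8^{r_i}q_i\ge k$. Put $n_i=2r_i+\lceil64^{r_i}/\Sigma_k^2\rceil$ if $i\in I_k$, and $n_i=2r_i$ if $i$ lies in no $I_k$. We have
\[
\sum_{i\in I_k}q_i\sqrt{r_in_i}\ge1,\qquad\sum_{i\in I_k}q_i8^{r_i}/\Sigma_k\le2^{-k}.
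\]
So \eqref{lowc} holds, and $n_i=o(64^{r_i})$.

Finally put $\eta_i=\exp(-64^{r_i}/2)$ for $i\ge1$, and $\eta_0=\eta_1^{1/4}$. Then $q_i\le w(\eta_i^2)$ for $i\ge1$, and
\begin{equation}\label{eta}
\eta_i\le e^{-8},\qquad\eta_{i+1}\le\eta_i^4,\qquad2^{r_{i+1}}\le\eta_i^{-1/2}\qquad(i\ge0).
\end{equation}

\medskip\noindent\emph{Step 2: the observable.}
Given $a$, form a sequence $\bar a$ as follows. For each $i\ge1$, write $a_{r_{i-1}+1},\dots,a_{r_i}$ in consecutive positions starting from $\ell_{i-1}+1$. Write $1$ in all other positions; these include every position $\ell_i$. Let
\[
Z_{i,a}=\{\omega:\omega_l=\bar a_l\text{ for all }l<\ell_i\},\qquad
E_{i,a}=Z_{i,a}\cap\{\omega_{\ell_i}=-1\},
\]
and $Z_i=\bigcup_aZ_{i,a}$. We call $(a_1,\dots,a_{r_i})$ the $i$-prefix of $a$. Distinct $i$-prefixes give disjoint sets $Z_{i,a}$, each of measure $2q_i$. The sets $Z_i$ decrease, $\nu(Z_i)\le2\cdot4^{-r_i}$, and $E_{i,a}\subset Z_i\setminus Z_{i+1}$. The functions $h_{i,a}$ are now defined for $i\ge1$. We also set $Z_0=Z_{0,a}=K$ and $h_{0,a}=0$.

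Number the $i$-prefixes by integers $\tau_i(a)\in[0,2^{r_i})$, and put
\[
t_{i,a}=\sum_{k=1}^i\tau_k(a)\eta_{k-1}^2,\qquad t_a=\lim_{i\to\infty}t_{i,a}.
\]
By \eqref{eta},
\begin{equation}\label{tail}
0\le t_a-t_{i,a}\le\eta_i/8\qquad(i\ge0).
\end{equation}
Suppose that $a$ and $a'$ have different $i$-prefixes, and let $k\le i$ be the first index with $\tau_k(a)\ne\tau_k(a')$. Then $t_{i,a}-t_{i,a'}$ and $t_a-t_{i,a'}$ both have the sign of $\tau_k(a)-\tau_k(a')$, and their absolute values are at least
\begin{equation}\label{sep}
\eta_{k-1}^2-\eta_k/8\ge\eta_{i-1}^2/2\ge2\eta_i .
\end{equation}

Let $A_i$ be equal to $\tau_i(a)$ on $Z_{i,a}$ and to $0$ outside $Z_i$. Let $B_i$ be equal to $1-2h_{i,a}$ on $Z_{i,a}\setminus Z_{i+1}$ and to $0$ outside $Z_i\setminus Z_{i+1}$. For $x\in K$, define
\[
\varphi(x)=\sum_{i\ge0}\Big(\eta_i^2A_{i+1}(x)+\eta_i\,\frac{1+x}4\,B_i(x)\Big).
\]
Thus
\begin{equation}\label{phi}
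\varphi(x)=t_{i,a}+\eta_i\,\frac{1+x}4\,(1-2h_{i,a}(x))\qquad\text{on }Z_{i,a}\setminus Z_{i+1}.
\end{equation}
The $2^m$ intervals of generation $m$ of $K$ are at mutual distance at least $3^{-m}$. So a function of order $m$ bounded by $1$ has a smooth extension, supported in $[-1,2]$, whose $C^p$ norm is at most $C_p3^{pm}$ for every $p$. For $i\ge1$, the functions $\eta_iA_{i+1}$ and $B_i$ are bounded by $1$ and have order $48r_i+n_i=o(|\log\eta_i|)$. The extended series therefore converges in every $C^p$, and $\varphi$ extends to a compactly supported $C^\infty$ function on $\R$.

\medskip\noindent\emph{Step 3: the modulus of continuity.}
Let $\Delta$ be an interval of length $\delta\in(0,\eta_0^2)$, and choose $k\ge1$ with $\eta_k^2\le\delta<\eta_{k-1}^2$. On $Z_{k,a}$ we have $|\varphi-t_{k,a}|\le\eta_k$. By \eqref{sep}, at most four of the sets $Z_{k,a}$ meet $\{\varphi\in\Delta\}$. Hence
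\[
\nu(Z_k\cap\{\varphi\in\Delta\})\le8q_k\le8w(\delta).
\]
For $i<k$, it follows from \eqref{sep} and \eqref{phi} that $\{\varphi\in\Delta\}\cap(Z_i\setminus Z_{i+1})$ is covered by four intervals of length $4\delta/\eta_i$. An interval of length $y$ has $\nu$-measure at most $C\sqrt y$. So these levels contribute at most
\[
C\sum_{i<k}\sqrt{\delta/\eta_i}\le C\sqrt{\delta/\eta_{k-1}}\le C\delta^{1/4}\le Cw(\delta).
\]
This proves that $w_F=O(w)$.

\medskip\noindent\emph{Step 4: divergence.}
Let $f_a=1_{\{\varphi\le t_a\}}$. By \eqref{tail} and \eqref{phi}, $f_a=h_{i,a}$ on $Z_{i,a}\setminus Z_{i+1}$. If $a'$ has a different $i$-prefix, then \eqref{sep} shows that $f_a$ is constant on $Z_{i,a'}\setminus Z_{i+1}$, with a value determined by the two $i$-prefixes. Therefore, almost everywhere and in $L^2(\nu)$,
\[
f_a=\sum_{i\ge1}(h_{i,a}+g_{i,a}),
\]
where $0\le g_{i,a}\le1_{Z_i}$, and $g_{i,a}$ has order $\ell_{i+1}\le48r_i$ and depends only on the $i$-prefix of $a$. By \eqref{star}, $\|g_{i,a}\|_*\le C\sqrt{r_i}\,2^{-r_i}$, so \eqref{lowd} holds. Lemma \ref{low} shows that $\sqrt n\sup_t|F_n(t)-F(t)|\to\infty$ in probability.

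\medskip\noindent\emph{Step 5: contractions of $\R^d$.}
Multiplying $\varphi$ by a small positive constant preserves the conclusions of Steps 3 and 4. We may thus assume that the diffeomorphism
\[
\Psi(x,y)=\big(x,\ y+\varphi(x)(1,\dots,1)\big)
\]
of $\R\times\R^{d-1}$ and its inverse are $\frac32$-Lipschitz. Conjugate by $\Psi$ the two maps $(x,y)\mapsto(x/3,y/3)$ and $(x,y)\mapsto((x+2)/3,y/3)$. We obtain two $\frac34$-Lipschitz $C^\infty$ diffeomorphisms, whose stationary chain is $(X_k,\varphi(X_k),\dots,\varphi(X_k))$. The modulus of its distribution function is at most the sum of the marginal moduli, hence is $O(w)$. Its empirical distribution function at $(1,t,\dots,t)$ is that of $(\varphi(X_k))$ at $t$, so Step 4 completes the proof.
\end{proof}

\end{document}
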